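\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\inprob{\xrightarrow{p}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Sym{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Determinant of a Random Correlation Matrix\\ under Linear Constraints:\\ A Sharp Threshold for the Limit $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation matrices are often required to satisfy linear conditions, such as prescribed entries, zeros or equalities. In the absence of such conditions, the authors of \cite{HN} showed that the determinant $D_d$ of a uniformly distributed $d\times d$ correlation matrix satisfies $D_d^{1/d}\to 1/e$ in probability. We determine how many constraints this law can bear. Sample uniformly from the correlation matrices satisfying $m$ arbitrary linear equations that have a positive definite solution, and let $D_d^*$ be the largest determinant among these matrices. Our main result is that $(D_d/D_d^*)^{1/d}\to1/e$ for every choice of the equations if and only if $m=o(d^2/\ln d)$. If $m\sim\theta d^2/\ln d$, the possible constant limits are exactly the points of $[e^{-1-2\theta},e^{-1}]$. The same holds for bounded affine sections of the positive semidefinite cone that contain a positive definite matrix. When the constraints are prescribed zeros, the sharp condition is $m=o(d^2)$.

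\medskip
\noindent{\footnotesize {\bf Keywords}: random correlation matrix, determinant, linear constraints, spectrahedron, matrix completion, Wishart distribution}
\end{abstract}

\section{Introduction}\label{intro}

The authors of \cite{Joe} and \cite{LKJ} generate random correlation matrices with density proportional to $\det(R)^{\eta-1}$ from independent partial correlations. The case $\eta=1$ is the uniform distribution. In \cite{HN} this construction is used to write the determinant as a product of independent Beta variables, which leads to the following result.

\begin{thm}[\cite{HN}]\label{old}
Fix $\eta>0$, and let $D_d$ be the determinant of a $d\times d$ correlation matrix with density proportional to $\det(R)^{\eta-1}$. Then $D_d^{1/d}\inprob 1/e$.
\end{thm}

Much more is known about this model, because the uniform distribution is also the law of the Gram matrix of $d$ independent uniform unit vectors in $\RR^{d+1}$. The author of \cite{Rouault} obtains functional limit theorems and large deviations for such Gram determinants. Central limit theorems for non-Gaussian sample correlation matrices are given in \cite{PHK,LLXZ}, and the sharp Berry--Esseen rate for Gaussian ones in \cite{Zhao}. The author of \cite{Hansen} describes the spectrum of a uniform correlation matrix.

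These results rest on a representation by independent variables. For chordal patterns of prescribed entries, partial correlations can still be used \cite{Kurowicka}, but no such representation is available for general linear constraints. We study the following class.

\begin{defn}
Let $\Sym$ be the space of real symmetric $d\times d$ matrices. A set $K\subset\Sym$ is an \emph{admissible family with $m$ constraints} if:
\begin{enumerate}
\item $K$ is the intersection of the positive semidefinite cone with an affine subspace of codimension $m$;
\item $K$ is bounded and contains a positive definite matrix.
\end{enumerate}
For $\eta\geq1$, we write $\PP_\eta$ for the law on $K$ with density proportional to $\det(X)^{\eta-1}$, relative to Lebesgue measure on the affine subspace. We put $D_d=\det X$ and $D_d^*=\max_K\det$.
\end{defn}

\noindent The correlation matrices that satisfy $m$ linear equations form an admissible family with at most $m+d$ constraints, provided one of them is positive definite. If the identity satisfies the equations, then $D_d^*=1$ by Hadamard's inequality.

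We show that $(D_d/D_d^*)^{1/d}\inprob1/e$ for all admissible families with $o(d^2/\ln d)$ constraints, that this order cannot be improved, and we find all possible constant limits at the threshold. For $\eta\geq1$, Theorem \ref{old} is the case where the only constraints are the $d$ unit diagonal entries.

The closest work on general families that we know of concerns their volume. The authors of \cite{DLR} approximate it by means of a maximum entropy Wishart distribution, and the authors of \cite{BR} estimate volumes of polyhedra through marginals of log-concave densities. We use these ideas in Section \ref{sec:wishart}. They control the bulk of the spectrum, but the threshold is decided by the eigenvalues near zero. Our main step shows that, for $m$ of order $d^2/\ln d$, at most $(1+o(1))m/d$ eigenvalues can be abnormally small. Its proof uses a covering lemma for near-zeros of quadratic forms. That lemma is a dimension-free variant of a result in \cite{DK}, from which we take the device of splitting the variables.

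Throughout, $n=d+1$ and $N=\dim\Sym=d(d+1)/2$. We write $|\cdot|$ for the Euclidean (Frobenius) norm, which also defines distances and volumes, and $\|\cdot\|$ for the operator norm. The orthogonal projection onto a space $F$ of matrices is $\Pi_F$, and that onto a subspace $V\subset\RR^d$ is $P_V$. We abbreviate $\PP_1$ to $\PP$. All asymptotic arguments apply along any sequence of dimensions tending to infinity.

\section{Main Results}\label{main}

The determinant has a unique maximiser $X_*$ on an admissible family, and $X_*$ is positive definite. The linear map $X\mapsto X_*^{-1/2}XX_*^{-1/2}$ preserves admissibility, the number of constraints, the laws $\PP_\eta$ and the ratio $D_d/D_d^*$. We may therefore assume $X_*=I$. The first order condition at the maximum then gives
\begin{equation}\label{normal}
K=\{X\in I+L:\ X\succeq0\},
\end{equation}
where $L$ is a linear space of traceless matrices of dimension $p=N-m$. We call such a family \emph{normalised}. Its members satisfy $\tr X=d$ and $\det X\leq1$. Put
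\begin{equation}\label{scales}
u=(\ln d)^{1/3},\qquad t=e^{-u},\qquad \delta=t^{14}.
\end{equation}
Thus $t$ tends to zero faster than any negative power of $\ln d$, and more slowly than any negative power of $d$.

The next two theorems treat the bulk and the bottom of the spectrum. The first is proved in the Appendix and the second in Section \ref{small}. In both, $X$ is uniform on a normalised family with $m=m(d)$ constraints.

\begin{thm}\label{bulk}
Fix $\varepsilon>0$. For all large $d$:
\begin{enumerate}
\item if $m=o(d^2)$, then $\PP\left(\ln\det X>-d+\varepsilon d\right)\leq e^{-d^{3/2}}$;
\item if $m=O(d^2/\ln d)$, then $\PP\left(\ln\det(X+\delta^2I)<-d-\varepsilon d\right)\leq e^{-d^{3/2}}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{count}
Suppose that $\limsup m\ln d/d^2<\theta_0<\infty$. Then, for all large $d$,
\[
\PP\left(X\text{ has at least }\frac{\theta_0d}{\ln d}\text{ eigenvalues in }[0,\delta]\right)\leq e^{-d^{3/2}}.
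\]
\end{thm}

\begin{thm}[Main Theorem]\label{mainth}
Fix $\eta\geq1$. Put $\kappa=2$ if $\eta=1$, and $\kappa=1$ if $\eta>1$. Let $m_d=o(d^2)$ be nonnegative integers such that $m_d\ln d/d^2\to\theta\in[0,\infty]$.
\begin{enumerate}
\item For every sequence of admissible families with at most $m_d+d$ constraints, and every $\varepsilon>0$,
\[
\PP_\eta\left(e^{-1-\kappa\theta}-\varepsilon\leq\left(\frac{D_d}{D_d^*}\right)^{1/d}\leq e^{-1}+\varepsilon\right)\to1.
\]
\item For every $x\in[e^{-1-\kappa\theta},e^{-1}]$ there are families of correlation matrices, defined by at most $m_d$ linear equations that the identity satisfies, for which $D_d^{1/d}\inprob x$ under $\PP_\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $s=\eta-1$.

\emph{Part 1.} Normalise the families. For $0<\sigma<1$, the homothety $X\mapsto X_\sigma=(1-\sigma)X+\sigma I$ maps $K$ onto the set of its members with smallest eigenvalue at least $\sigma$. Hence
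\begin{equation}\label{floor}
\PP(\lambda_{\min}(X)\geq\sigma)=(1-\sigma)^p,
\end{equation}
as observed in \cite{Hansen} for unconstrained correlation matrices. Taking $\sigma=d^{-2}$ gives $\EE\det(X)^s\geq\frac14d^{-2ds}$. Since $\det X\leq1$, every event $E$ satisfies
\begin{equation}\label{tilt}
\PP_\eta(E)\leq4d^{2ds}\,\PP(E).
\end{equation}
The exceptional events in Theorems \ref{bulk} and \ref{count} are therefore negligible under $\PP_\eta$ as well. The upper bound now follows from the first part of Theorem \ref{bulk}.

For the lower bound we may assume $\theta<\infty$. Fix $\theta_0>\theta$ and let $\sigma=d^{-\kappa}(\ln d)^{-2}$. For an eigenvalue $\lambda$ of $X$,
\[
\frac{\lambda+\delta^2}{(1-\sigma)\lambda+\sigma}\leq
\begin{cases}(1+\delta)/(1-\sigma),&\lambda>\delta,\\ 1/\sigma,&\lambda\leq\delta.\end{cases}
\]
By Theorems \ref{bulk} and \ref{count}, with probability tending to one,
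\begin{align}
\ln\det X_\sigma&\geq\ln\det(X+\delta^2I)-\frac{\theta_0d}{\ln d}\ln\frac1\sigma-o(d)\nonumber\\
&\geq-d\left(1+\varepsilon+\kappa\theta_0+o(1)\right).\label{lower}
\end{align}

It remains to replace $X_\sigma$ by $X$. If $\eta=1$, then \eqref{floor} shows that $\lambda_{\min}(X)\geq\sigma\ln d$ with probability at least $1-1/\ln d$. On that event $\det X_\sigma\leq(1+1/\ln d)^d\det X$. If $\eta>1$, a change of variables gives
\[
\EE_\eta\left(\frac{\det X_\sigma}{\det X}\right)^s=\frac{\int_K\det(X_\sigma)^s\,dX}{\int_K\det(X)^s\,dX}\leq(1-\sigma)^{-p}\leq e^{2d/(\ln d)^2},
\]
and Markov's inequality applies. In both cases $\ln\det X\geq\ln\det X_\sigma-d/\ln d$ with probability tending to one. Since $\varepsilon>0$ and $\theta_0>\theta$ are arbitrary in \eqref{lower}, Part 1 follows.

\emph{Part 2.} Write $x=e^{-1-\kappa\theta'}$ with $0\leq\theta'\leq\theta$. If $\theta'=0$, impose no equations and use Part 1. Otherwise let
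\[
r=\left\lfloor\min\{m_d/d,\ \theta'd/\ln d\}\right\rfloor.
\]
Then $r\ln d/d\to\theta'$, $r=o(d)$ and $r=d^{1-o(1)}$. By the Schur--Horn theorem \cite{Horn}, there is an $r$-dimensional subspace $V$ such that all diagonal entries of $P_V$ equal $r/d$. Let $K$ be the set of correlation matrices that act on $V$ as a multiple of the identity. This amounts to at most
\[
r(d-r)+\frac{r(r+1)}2-1\leq rd\leq m_d
\]
linear equations, and $I$ satisfies them.

Let $K'$ be the set of positive semidefinite matrices with unit diagonal that vanish on $V$, viewed as operators on $V^\perp$. It is an admissible family in dimension $d-r$ with at most $d$ constraints, so its dimension is $p'\sim d^2/2$. Its members have trace $d$, so the determinant on $V^\perp$ is maximised by $\frac d{d-r}P_{V^\perp}\in K'$. The members of $K$ are exactly the matrices
\[
R=z\,\frac dr\,P_V+(1-z)R',\qquad 0\leq z\leq1,\quad R'\in K',
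\]
and
\begin{equation}\label{exdet}
\ln\det R=r\ln\frac{zd}r+(d-r)\ln(1-z)+\ln\det\left(R'|_{V^\perp}\right).
\end{equation}
Lebesgue measure on $K$ is proportional to $(1-z)^{p'}dz\,dR'$. Under $\PP_\eta$, the matrix $R'$ therefore has the law $\PP_\eta$ on $K'$, and
\[
z\sim Beta\left(rs+1,\ p'+(d-r)s+1\right).
\]
By Part 1 with $\theta=0$, the last term of \eqref{exdet} is $-d+o_p(d)$. Writing $z$ as a ratio of Gamma variables shows that $zd^2/(rs+1)$ is bounded away from $0$ and $\infty$ in probability. Hence $z\inprob0$ and $\ln(zd/r)=-(\kappa+o_p(1))\ln d$. Substitution in \eqref{exdet} gives $d^{-1}\ln\det R\inprob-1-\kappa\theta'$.
\end{proof}

\noindent The threshold announced in the introduction follows.

\begin{cor}\label{iff}
Fix $\eta\geq1$ and nonnegative integers $m_d$. The following are equivalent:
\begin{enumerate}
\item $(D_d/D_d^*)^{1/d}\inprob1/e$ under $\PP_\eta$, for every sequence of families of correlation matrices defined by at most $m_d$ linear equations with a positive definite solution;
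\item $m_d=o(d^2/\ln d)$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency of the second condition is the case $\theta=0$ of Theorem \ref{mainth}. If it fails, then $m_d\geq\theta d^2/\ln d$ along a subsequence, for some $0<\theta<\infty$. Along this subsequence use the families of Part 2 with $\lfloor\theta d^2/\ln d\rfloor$ equations and $x=e^{-1-\kappa\theta}$.
\end{proof}

\begin{remark}
Suppose that $o(d^2/\ln d)$ correlations are prescribed, in any positions and with any values that allow a positive definite completion. By Corollary \ref{iff}, the determinant of a uniformly random completion is $e^{-d+o_p(d)}$ times that of the maximum determinant completion of \cite{GJSW}.
\end{remark}

\begin{remark}
The restriction $\eta\geq1$ is needed for $\PP_\eta$ to exist on all admissible families. In the example above, the density of $z$ contains the factor $z^{r(\eta-1)}$, which is not integrable when $r(1-\eta)\geq1$.
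\end{remark}

\section{Spin-off Results}\label{spin}

For prescribed zeros the logarithm in the threshold disappears. The proofs of both results in this section are in the Appendix.

\begin{thm}\label{zeros}
Fix $\eta\geq1$, and consider $\PP_\eta$ on the correlation matrices in which at most $m_d$ prescribed correlations are zero.
\begin{enumerate}
\item For every $d$ and every pattern of zeros, $\EE_\eta\ln D_d\geq-d$.
\item $D_d^{1/d}\inprob1/e$ for every sequence of such patterns if and only if $m_d=o(d^2)$.
\end{enumerate}
\end{thm}

\noindent The limiting spectrum is also less sensitive to constraints than the determinant is. The following proposition extends the limit obtained in \cite{Hansen} for unconstrained correlation matrices.

\begin{prop}\label{mp}
Fix $\eta\geq1$. For admissible families with $o(d^2)$ constraints, the empirical eigenvalue distribution of $X_*^{-1/2}XX_*^{-1/2}$ under $\PP_\eta$ converges weakly, in probability, to the Marchenko--Pastur law with ratio one.
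\end{prop}

\noindent In particular, the families in Part 2 of Theorem \ref{mainth} all have the same limiting spectrum, although their determinants have different exponential orders.

\section{The Small Eigenvalues of a Constrained Random Matrix}\label{small}

In this section $X$ is uniform on a normalised family \eqref{normal} with $m=o(d^2)$ constraints. We first bound the probability that $X$ is small on a fixed subspace. We then show that the subspace on which $X$ is actually small has few possible positions, and conclude with a union bound.

Let $\Gamma$ be a standard Gaussian vector in $\Sym$. It has the law of $(G+G^T)/2$, where $G$ is a square matrix with independent $N(0,1)$ entries, so $\EE\|\Gamma\|\leq\EE\|G\|\leq2\sqrt d$; see \cite{DS}. For a linear subspace $F\subset\Sym$ we have $\Pi_F\Gamma=\EE(\Gamma\mid\Pi_F\Gamma)$. The inequalities of Jensen and Markov give
\begin{equation}\label{gauss}
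\PP\left(\|\Pi_F\Gamma\|\leq4\sqrt d\right)\geq\tfrac12.
\end{equation}

\subsection{Comparison with a Wishart matrix}\label{sec:wishart}

Let $W=G^TG/n$, where $G$ is now an $n\times d$ matrix with independent $N(0,1)$ entries. Because $n=d+1$, the density $w$ of $W$ is proportional to $e^{-n\tr Y/2}$ on the positive semidefinite cone \cite{Muirhead}. It is log-concave, its mean is $I$, and $var(\tr AW)=2|A|^2/n$ for $A\in\Sym$.

\begin{lem}\label{sections}
Let $H\subset\Sym$ be a linear subspace of codimension $k$, and let $0<\tau\leq1$.
\begin{enumerate}
\item If $I\in H$, then $\int_Hw\geq(\sqrt d/6)^k$.
\item Let $E\subset H$ and $E'\subset\Sym$ be Borel sets such that $Y+B\in E'$ whenever $Y\in E$ and $0\preceq B\preceq2\tau I$. Then
\[
\int_Ew\leq2\left(\frac{2\sqrt d}\tau\right)^ke^{\tau nd}\,\PP(W\in E').
\]
\end{enumerate}
\end{lem}

\begin{proof}
The density $\phi(Z)=\int_{H+Z}w$ of $\Pi_{H^\perp}W$ is log-concave, since marginals of log-concave functions are log-concave \cite{Prekopa}. If $I\in H$, its mean is zero. Jensen's inequality and the maximum entropy property of the Gaussian distribution give
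\[
\ln\phi(0)\geq\int\phi\ln\phi\geq-\frac k2\ln\frac{4\pi e}n.
\]
This proves the first part, as $4\pi e<36$.

The standard Gaussian density on $H^\perp$ is at most $(2\pi)^{-k/2}$. By \eqref{gauss} and scaling, the set $\mathcal Z=\{Z\in H^\perp:\|Z\|\leq\tau\}$ has volume at least $\frac12(\tau/(2\sqrt d))^k$. The map $(Y,Z)\mapsto Y+Z+\tau I$ preserves volume and sends $E\times\mathcal Z$ into $E'$. On that set, $w(Y+Z+\tau I)\geq e^{-\tau nd}w(Y)$. Integration gives the second part.
\end{proof}

\begin{lem}\label{transfer}
Let $\omega=m/N+2/\sqrt N$, suppose that $\omega<1$, and let $0<\tau\leq1$.
\begin{enumerate}
\item Let $E\subset K$ and $E'\subset\Sym$ be Borel sets such that $aY+B\in E'$ whenever $Y\in E$, $|a-1|\leq\omega$ and $0\preceq B\preceq2\tau I$. Then
\[
\PP(X\in E)\leq4(12/\tau)^me^{\tau nd}\,\PP(W\in E').
\]
\item For a fixed $r$-dimensional subspace $V\subset\RR^d$ and $0<\alpha\leq1$,
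\[
\PP\left(\tr P_VX\leq\alpha r\right)\leq4(12/\tau)^me^{\tau nd+nr}\,\alpha^{(rd-m-r^2)/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The space $H=L\oplus\RR I$ has codimension $k=m-1$. Let $T$ be a Gamma variable with shape $p+1$ and rate $N$, independent of $X$. Polar coordinates show that $TX$ has density $w/\int_Hw$ on $H$. By Chebyshev's inequality, $\PP(|T-1|\leq\omega)\geq1/2$. Hence, by the first part of Lemma \ref{sections},
\begin{equation}\label{cone}
\PP(X\in E)\leq2\left(\frac6{\sqrt d}\right)^k\int_{\widetilde E}w,\qquad\widetilde E=\{aY:Y\in E,\ |a-1|\leq\omega\}.
\end{equation}
The second part of Lemma \ref{sections} now gives the first claim.

For the second claim, take $E=\{Y\in K:\tr P_VY\leq\alpha r\}$. Let $\Sigma=\alpha P_V+P_{V^\perp}$ and $\mathcal TY=\Sigma^{1/2}Y\Sigma^{1/2}$. On $\widetilde E$ we have $\tr\mathcal T^{-1}Y\leq\tr Y+2r$, so $w(Y)\leq e^{nr}w(\mathcal T^{-1}Y)$. Therefore
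\[
\int_{\widetilde E}w\leq e^{nr}J\int_{\mathcal T^{-1}H}w,
\]
where $J$ is the Jacobian of $\mathcal T$ restricted to $\mathcal T^{-1}H$.

The self-adjoint operator $\mathcal T$ has eigenvalue $\alpha$ with multiplicity $r(r+1)/2$ and eigenvalue $\sqrt\alpha$ with multiplicity $r(d-r)$. Its other eigenvalues equal $1$. Its determinant is $\alpha^{rn/2}$, and the product of its $k$ smallest eigenvalues is at least $\alpha^{k/2+r(r+1)/4}$. Since $J$ is at most the product of the $N-k$ largest eigenvalues,
\[
J\leq\alpha^{rn/2-k/2-r(r+1)/4}\leq\alpha^{(rd-m-r^2)/2}.
\]
Bound the integral over $\mathcal T^{-1}H$ by Lemma \ref{sections} with $E'=\Sym$, and use \eqref{cone}.
\end{proof}

\subsection{The eigenvectors of the small eigenvalues}

Let $V_\delta$ be the span of the eigenvectors of $X$ with eigenvalues in $[0,\delta]$. For an orthonormal basis $A_1,\ldots,A_p$ of $L$, put
\[
\Lambda(X)=\sum_{i=1}^p\left|P_{V_\delta}A_iP_{V_\delta}\right|^2.
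\]
This measures how freely the constraints allow $X$ to vary on $V_\delta$. The next lemma is a form of eigenvalue repulsion: many eigenvalues can gather near zero only if this freedom is small.

\begin{lem}\label{repulsion}
For every normalised family and every $\delta>0$,
\[
\EE\,e^{\Lambda(X)/8}\leq2\exp\left(4\delta^{2/3}d^2\right).
\]
\end{lem}

\begin{proof}
Let $\Theta=(X+\delta I)^{-1}$ and $\Phi(X)=-\delta^2\Pi_L\Theta$. Then $|\Phi(X)|^2\leq\delta^2d$. The derivative of $\Phi$ is the self-adjoint operator $\Phi'(X)A=\delta^2\Pi_L(\Theta A\Theta)$ on $L$. In an eigenbasis of $X$, its quadratic form is
\[
\sum_{i,j}\frac{\delta^2A_{ij}^2}{(\lambda_i+\delta)(\lambda_j+\delta)}.
\]
So $0\preceq\Phi'\preceq\mathrm{Id}$ and $\tr\Phi'\geq\Lambda/4$. Since $\ln(1+x)\geq x/2$ on $[0,1]$,
\begin{equation}\label{jac}
\det\left(\mathrm{Id}+\Phi'(X)\right)\geq e^{\Lambda(X)/8}.
\end{equation}
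As $K$ is convex and $\Phi'\succeq0$, the map $X\mapsto X+\Phi(X)$ is injective on $K$.

Let $\sigma>0$, $a=\sigma/(4\sqrt d)$ and $\mathcal B=\{Z\in L:\|Z\|\leq4\sqrt d\}$. On $K\times\mathcal B$ consider the map
\[
(X,Z)\longmapsto\left(X+aZ,\ Z-\Phi(X)/a\right).
\]
It is injective, because the first component minus $a$ times the second is $X+\Phi(X)$. Its Jacobian is $\det(\mathrm{Id}+\Phi'(X))$. The first component lies in $I+L$ and is $\succeq-\sigma I$, so it belongs to $I+(1+\sigma)(K-I)$. Let $\gamma$ be the standard Gaussian density on $L$. A change of variables gives
\[
\int_K\det\left(\mathrm{Id}+\Phi'(X)\right)\int_{\mathcal B}\gamma\left(Z-\Phi(X)/a\right)dZ\,dX\leq(1+\sigma)^p\vol(K).
\]
By the symmetry of $\mathcal B$ and by \eqref{gauss}, every $Y\in L$ satisfies
\[
\int_{\mathcal B}\gamma(Z-Y)\,dZ=e^{-|Y|^2/2}\int_{\mathcal B}\cosh(\tr YZ)\,\gamma(Z)\,dZ\geq\tfrac12e^{-|Y|^2/2}.
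\]
Together with \eqref{jac}, this gives
\[
\EE\,e^{\Lambda/8}\leq2\exp\left(\sigma d^2+8\delta^2d^2/\sigma^2\right).
\]
Take $\sigma=2\delta^{2/3}$.
\end{proof}

\subsection{A covering lemma}

When $\Lambda$ is small and $V_\delta$ is large, most unit vectors $v\in V_\delta$ have $vv^T$ close to the $m$-dimensional space $L^\perp$. Such vectors form a small set. The general theorem of \cite{DK} requires a closeness that is polynomially small in the dimension, so we prove a version without that requirement.

\begin{lem}\label{cover}
Let $\mathcal M\subset\Sym$ be a linear subspace of dimension $m\geq1$. Let $2\leq b\leq d$ be an integer, put $\ell=\lceil d/b\rceil$, and assume $2bm\leq\ell^2$. For $0<t<1$, the set
\[
\mathcal V=\left\{v\in\RR^d:\ |v|\leq1,\ \dist(vv^T,\mathcal M)\leq t^3/8\right\}
\]
can be covered by at most $2b(72/t^4)^\ell$ balls of radius $3t\sqrt b$.
\end{lem}

\begin{proof}
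Split $\RR^d$ into $b$ orthogonal coordinate subspaces of dimension at most $\ell$, and let $F$ be one of them. The space $\mathcal M_F=\{P_FAP_{F^\perp}:A\in\mathcal M\}$ has dimension at most $m$. If $v=x+y\in\mathcal V$ with $x\in F$ and $y\in F^\perp$, then
\begin{equation}\label{offdiag}
\dist(xy^T,\mathcal M_F)\leq t^3/8.
\end{equation}
Call a vector $x$ in the unit ball of $F$ \emph{exceptional} if $\dist(xy^T,\mathcal M_F)\leq t^2|y|/4$ for all $y$ in some $\ell$-dimensional subspace of $F^\perp$.

We claim that all exceptional vectors lie within distance $t$ of one subspace $U_F\subset F$ of dimension less than $2m/\ell$. If not, we can successively choose $k=\lceil2m/\ell\rceil$ exceptional vectors $x_i$, each at distance more than $t$ from the span of its predecessors. Let $y_{i1},\ldots,y_{i\ell}$ be an orthonormal basis of the subspace associated with $x_i$. Order the $M=k\ell\geq2m$ matrices $x_iy_{ij}^T$ lexicographically. Each is at distance more than $t$ from the span of the previous ones, so their Gram determinant is at least $t^{2M}$.

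On the other hand, the eigenvalues of their Gram matrix sum to at most $M$. Every $x_iy_{ij}^T$ is within $t^2/4$ of $\mathcal M_F$, so all but the $m$ largest eigenvalues sum to at most $Mt^4/16$. Thus the $\lfloor M/2\rfloor$ largest eigenvalues have mean at most $3$, and the others have mean at most $t^4/8$. By the inequality of arithmetic and geometric means, the Gram determinant is at most $(3t^4/8)^{M/2}<t^{2M}$. This contradiction proves the claim.

For each $F$, fix a $t^3/8$-net in its unit ball with at most $(24/t^3)^\ell$ points. Given $v=x+y\in\mathcal V$, let $\hat x$ be a net point nearest to $x$. By \eqref{offdiag},
\[
\dist(\hat xy^T,\mathcal M_F)\leq t^3/4.
\]
Suppose first that $\hat x$ is not exceptional for some $F$. Then the linear map $y\mapsto\Pi_{\mathcal M_F^\perp}(\hat xy^T)$ on $F^\perp$ has fewer than $\ell$ singular values in $[0,t^2/4]$. Let $H_{\hat x}$ be the span of the corresponding right singular vectors. We obtain $\dist(y,H_{\hat x})\leq t$, so $v$ is within $2t$ of $\RR\hat x+H_{\hat x}$. Suppose instead that $\hat x$ is exceptional for every $F$. Then $v$ is within $2t\sqrt b$ of $\bigoplus_FU_F$, whose dimension is at most $2bm/\ell\leq\ell$.

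Hence $\mathcal V$ lies within $2t\sqrt b$ of a union of at most $2b(24/t^3)^\ell$ subspaces of dimension at most $\ell$. The unit ball of each has a $t$-net with at most $(3/t)^\ell$ points, and the lemma follows.
\end{proof}

\subsection{The number of small eigenvalues}

\begin{proof}[Proof of Theorem \ref{count}]
Let $u,t,\delta$ be as in \eqref{scales}, and let $\theta=\limsup m\ln d/d^2$. Choose $\theta<\theta_2<\theta_1<\theta_0$ and put $r_i=\lceil\theta_id/\ln d\rceil$. We take $d$ large throughout. By Lemma \ref{repulsion},
\begin{equation}\label{Lambdatail}
\PP\left(\Lambda>t^7d^2\right)\leq2\exp\left(4t^{28/3}d^2-t^7d^2/8\right)\leq\tfrac12e^{-d^{3/2}}.
\end{equation}
Let $E$ be the event that $\Lambda\leq t^7d^2$ and $\dim V_\delta\geq r_0$. We construct a small deterministic family of subspaces such that, on $E$, the matrix $X$ is small on one of them.

\emph{The family.} Apply Lemma \ref{cover} with $\mathcal M=L^\perp$ and $b=\lfloor(\ln d)^{1/4}\rfloor$. Its hypothesis holds because $b^3m=o(d^2)$. We obtain a cover of $\mathcal V$ by $e^{o(du)}$ balls of radius $\beta=3t\sqrt b$. For each $r_1$-tuple of these balls from which an orthonormal $r_1$-tuple of vectors can be chosen, fix one such choice and regard it as a $d\times r_1$ matrix. Let $\mathcal U$ be the set of these matrices.

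In the same way, a $1/d$-net of the unit ball of $\RR^{r_1}$ gives a set $\mathcal O$ of at most $(3d)^{r_1r_2}$ matrices of size $r_1\times r_2$ with orthonormal columns. Every matrix of that size with orthonormal columns is within $2/d$ of a member of $\mathcal O$, column by column. Let $\mathcal F$ consist of the ranges of the products $U'O'$, with $U'\in\mathcal U$ and $O'\in\mathcal O$. These subspaces have dimension $r_2$, and
\begin{equation}\label{size}
\ln\#\mathcal F\leq r_1\cdot o(du)+r_1r_2\ln(3d)=o\left(ud^2/\ln d\right).
\end{equation}

\emph{An orthonormal system in $\mathcal V$.} Fix $X\in E$ and a subspace $V\subset V_\delta$ of dimension $r_0$. For a uniform unit vector $v\in V$ and $A\in\Sym$,
\[
\EE_v(v^TAv)^2=\frac{(\tr P_VA)^2+2|P_VAP_V|^2}{r_0(r_0+2)}.
\]
Sum over $A=A_1,\ldots,A_p$, and use $\sum_i(\tr P_VA_i)^2=|\Pi_LP_V|^2\leq r_0$. This gives
\[
\EE_v\dist(vv^T,L^\perp)^2\leq\frac1{r_0}+\frac{2t^7d^2}{r_0^2}=o(t^6).
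\]
So $v\in\mathcal V$ with probability $1-o(1)$, uniformly in $X\in E$. Averaging over a uniform orthonormal basis of $V$, we find $r_1$ orthonormal vectors in $V\cap\mathcal V$. Let $U$ be the matrix with these columns. Some $U'\in\mathcal U$ satisfies $|U'-U|^2\leq4\beta^2r_1$.

\emph{Avoiding the large eigenvalues.} Let $Q$ be the spectral projection of $X$ for the eigenvalues above $(\ln d)^2$. Then $QU=0$. Since $\tr X=d$, the rank of $Q$ is at most $d/(\ln d)^2\leq r_1-r_2$. There is therefore an $r_1\times r_2$ matrix $O$ with orthonormal columns such that $QU'O=0$. Choose $O'\in\mathcal O$ with $|O'-O|^2\leq4r_2/d^2$, and write
\[
U'O'=UO+(U'-U)O+U'(O'-O).
\]
The columns of the first term lie in $V_\delta$, and those of the second lie in the kernel of $Q$. For the third we use $\|X\|\leq d$. The range $V'\in\mathcal F$ of $U'O'$ thus satisfies
\[
\tr P_{V'}X=\left|X^{1/2}U'O'\right|^2\leq3\left(\delta r_2+4\beta^2r_1(\ln d)^2+\frac{4r_2}d\right)\leq tr_2.
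\]

\emph{The union bound.} For a fixed $V'\in\mathcal F$, apply the second part of Lemma \ref{transfer} with $\alpha=t$ and $\tau=1/\ln d$:
\begin{align*}
\ln\PP\left(\tr P_{V'}X\leq tr_2\right)&\leq O\left(\frac{d^2\ln\ln d}{\ln d}\right)-\frac u2\left(r_2d-m-r_2^2\right)\\
&\leq-\left(\frac{\theta_2-\theta}2-o(1)\right)\frac{ud^2}{\ln d}.
\end{align*}
By \eqref{size}, $\PP(E)\leq\frac12e^{-d^{3/2}}$. Adding \eqref{Lambdatail} completes the proof.
\end{proof}

\section{Discussion}

The limit $1/e$ of \cite{HN} depends neither on the unit diagonal nor on a factorisation into independent variables. It is the typical value of $(\det X/\max_K\det)^{1/d}$ on every admissible family with $o(d^2/\ln d)$ constraints. The constants at the threshold have a simple reading. About $d$ constraints are needed for each abnormally small eigenvalue. Such eigenvalues can be pushed down to $d^{-2+o(1)}$ under the uniform law, and to $d^{-1+o(1)}$ when $\eta>1$.

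Our results concern the exponential order of the determinant. We do not prove a central limit theorem under constraints. When the number of constraints is proportional to $d^2$, we do not determine the possible limits; for patterns of zeros, Theorem \ref{zeros} gives a lower bound in expectation.

\section{Appendix}

For a $d\times d$ matrix $A$, let $A_{[k]}$ be its leading principal submatrix of order $k$. Let $\psi$ be the digamma function.

\begin{lem}\label{bartlett}
Let $j\to\infty$ with $j=o(d)$, and fix $\varepsilon>0$. For all large $d$,
\[
\PP\left(\left|\ln\det W_{[d-j]}+d\right|>\varepsilon d\right)\leq e^{-\varepsilon jd/5}.
\]
\end{lem}

\begin{proof}
By Bartlett's decomposition \cite{Muirhead}, $\det W_{[d-j]}$ is distributed as a product of independent variables $\chi^2_i/n$, $j+2\leq i\leq n$. Let $f(x)=\ln\EE(\det W_{[d-j]})^x$. Since $|\psi(y)-\ln y|\leq1/y$, we have, uniformly for $|x|\leq j/4$,
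\[
f'(x)=\sum_{i=j+2}^n\left[\psi\left(\frac i2+x\right)-\ln\frac n2\right]=\sum_{i=j+2}^n\left[\ln\frac in+O\left(\frac ji\right)\right]=-d+o(d).
\]
Hence $f(\pm j/4)=\mp jd/4+o(jd)$, and Markov's inequality gives both tails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bulk}]
Let $q=\max\{m/d^2,1/\ln d\}$ and $j=\lceil\sqrt q\,d\rceil$. Then $q\to0$ and $jd\geq d^2/\sqrt{\ln d}$. In both parts we use the first part of Lemma \ref{transfer}, with $a$ and $B$ as described there. Note that $\omega\to0$.

For the first part take $\tau=q$. Fischer's inequality and $\tr X=d$ give $\det X\leq(d/j)^j\det X_{[d-j]}$, and $j\ln(d/j)=o(d)$. Also $aX+B\succeq(1-\omega)X$. So $\ln\det X>-d+\varepsilon d$ implies
\[
\ln\det(aX+B)_{[d-j]}>-d+\varepsilon d/2.
\]
By Lemmas \ref{transfer} and \ref{bartlett}, the probability in question is at most
\begin{equation}\label{budget}
4\exp\left(m\ln(12/\tau)+\tau nd-\varepsilon jd/10\right).
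\end{equation}
The first two terms of the exponent are $O(qd^2\ln(1/q))=o(jd)$, which proves the claim.

For the second part take $\tau=\delta^2/2$. Now $q$ has order $1/\ln d$. Every Schur complement of $X+\delta^2I$ is $\succeq\delta^2I$, so
\[
\det(X+\delta^2I)\geq\delta^{2j}\det(X+\delta^2I)_{[d-j]},
\]
and $j\ln(1/\delta)=O(d(\ln d)^{-1/6})$. Also $aX+B\preceq(1+\omega)(X+\delta^2I)$. So the event in question implies
\[
\ln\det(aX+B)_{[d-j]}<-d-\varepsilon d/2,
\]
and its probability is again bounded by \eqref{budget}. The first two terms of the exponent are now $O(d^2(\ln d)^{-2/3})=o(jd)$.
\end{proof}

\noindent The next proof uses the $G$-Wishart distribution, whose Cholesky factors were studied in \cite{AM}.

\begin{proof}[Proof of Theorem \ref{zeros}]
Let $Y$ have density proportional to $\det(Y)^{\eta-1}e^{-\tr Y/2}$ on the positive definite matrices with the prescribed zeros. Let $k_i$ be the number of free off-diagonal entries in row $i$. Substituting $Y_{ij}=R_{ij}\sqrt{Y_{ii}Y_{jj}}$ shows that $R$ has the law $\PP_\eta$ and that $Y_{ii}\sim\chi^2_{k_i+2\eta}$.

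Let $\nu_i$ be the number of free entries to the right of the diagonal in row $i$. We claim that the pivot $a_i=\det Y_{[i]}/\det Y_{[i-1]}$ is stochastically at least $\chi^2_{\nu_i+2\eta}$. Condition on the first $i-1$ rows of $Y$. The Schur complement $S$ of $Y_{[i-1]}$ is then a translate of the remaining block of $Y$. It has density proportional to $\det(S)^{\eta-1}e^{-\tr S/2}$ on the positive definite matrices with certain fixed entries in the prescribed positions, and $S_{11}=a_i$.

Write the off-diagonal part of the first row of $S$ as $(\sqrt{a_i}\,y,c)$, where $y\in\RR^{\nu_i}$ is free and $c$ is fixed. Let $C$ be the remaining block of $S$. The conditional density of $a_i$ is proportional to
\[
a^{\eta-1+\nu_i/2}e^{-a/2}\,g\left(c/\sqrt a\right),\qquad
g(x)=\int\det\begin{pmatrix}1&(y,x)\\(y,x)^T&C\end{pmatrix}^{\eta-1}e^{-\tr C/2}\,dy\,dC.
\]
The integral is over $y$ and the free entries of $C$, in the region where the displayed matrix is positive definite. The integrand is log-concave in $(x,y,C)$, so $g$ is log-concave \cite{Prekopa}. The substitution $y\mapsto-y$ shows that $g$ is even. Therefore $g(c/\sqrt a)$ is nondecreasing in $a$. The density of $a_i$ is thus a nondecreasing function times the $\chi^2_{\nu_i+2\eta}$ density, which proves the claim.

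Since $\det R=\prod_ia_i/Y_{ii}$, we obtain
\[
\EE_\eta\ln D_d\geq\sum_{i=1}^d\left[\psi\left(\eta+\frac{\nu_i}2\right)-\psi\left(\eta+\frac{k_i}2\right)\right].
\]
This holds for every ordering of the variables. Under a uniformly random ordering, the number $\nu_i$ attached to variable $i$ is uniform on $\{0,\ldots,k_i\}$. The average of the $i$th term is then
\[
-\frac1{k_i+1}\sum_{l=1}^{k_i}l\left[\psi\left(\eta+\frac l2\right)-\psi\left(\eta+\frac{l-1}2\right)\right].
\]
As $\psi'(x)<1/(x-\frac12)$ and $\eta\geq1$, the bracket is at most $1/l$. Each average is therefore at least $-1$, and the first statement follows.

Suppose that $m_d=o(d^2)$, and put $Z_d=1+d^{-1}\ln D_d\leq1$. By Theorem \ref{bulk} and \eqref{tilt}, the positive part of $Z_d$ tends to zero in mean. Since $\EE_\eta Z_d\geq0$, so does the negative part. Hence $D_d^{1/d}\inprob1/e$.

Conversely, suppose that $m_d\geq cd^2$ along a subsequence, with $0<c<1$. Set to zero all correlations involving the first $\lfloor cd\rfloor$ variables. The determinant is that of an unconstrained correlation matrix of order $d-\lfloor cd\rfloor$. Along the subsequence, $D_d^{1/d}\inprob e^{-(1-c)}\neq1/e$.
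\end{proof}

\begin{proof}[Proof of Proposition \ref{mp}]
Normalise the families. Let $\mu$ be the Marchenko--Pastur law with ratio one, let $f$ be a compactly supported $1$-Lipschitz function, and put $F(A)=d^{-1}\tr f(A)$. By \cite{MP}, $\EE F(W)\to\int f\,d\mu$. Since $x\mapsto f(x^2)$ is Lipschitz, $F(W)$ is an $O(1/d)$-Lipschitz function of $G$; see \cite{GZ}. Gaussian concentration gives, for each $\varepsilon>0$ and all large $d$,
\[
\PP\left(\left|F(W)-\int f\,d\mu\right|>\varepsilon/2\right)\leq2e^{-cd^2},\qquad c=c(f,\varepsilon)>0.
\]
Apply the first part of Lemma \ref{transfer} with $\tau=\max\{m/d^2,1/\ln d\}$. Weyl's inequalities and $\tr X=d$ give $|F(aX+B)-F(X)|\leq\omega+2\tau=o(1)$. Hence
\[
\PP\left(\left|F(X)-\int f\,d\mu\right|>\varepsilon\right)\leq e^{-cd^2+o(d^2)}.
\]
By \eqref{tilt}, this probability also tends to zero under $\PP_\eta$. As $\mu$ is a probability measure, weak convergence in probability follows.
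\end{proof}

\begin{thebibliography}{99}

\bibitem{AM}
Atay-Kayis, A., Massam, H. A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models, {\em Biometrika}, 92:317--335, 2005.

\bibitem{BR}
Barvinok, A., Rudelson, M. A quick estimate for the volume of a polyhedron, {\em Israel Journal of Mathematics}, 2024.

\bibitem{DS}
Davidson, K.R., Szarek, S.J. Local operator theory, random matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001.

\bibitem{DK}
Diakonikolas, I., Kane, D.M. Small covers for near-zero sets of polynomials and learning latent variable models, {\em Proceedings of the 61st IEEE Symposium on Foundations of Computer Science}, 2020.

\bibitem{DLR}
Do\u{g}an, M.L., Leake, J., Ravichandran, M. Deterministic approximation algorithms for volumes of spectrahedra, arXiv:2211.12541, 2022.

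\bibitem{GJSW}
Grone, R., Johnson, C.R., S\'a, E.M., Wolkowicz, H. Positive definite completions of partial Hermitian matrices, {\em Linear Algebra and its Applications}, 58:109--124, 1984.

\bibitem{GZ}
Guionnet, A., Zeitouni, O. Concentration of the spectral measure for large matrices, {\em Electronic Communications in Probability}, 5:119--136, 2000.

\bibitem{HN}
Hanea, A.M., Nane, G.F. The asymptotic distribution of the determinant of a random correlation matrix, arXiv:1309.7268, 2013.

\bibitem{Hansen}
Hansen, P.R. Correlation matrices in high dimensions: volume, spectrum, and extremes, arXiv:2608.04162, 2026.

\bibitem{Horn}
Horn, A. Doubly stochastic matrices and the diagonal of a rotation matrix, {\em American Journal of Mathematics}, 76:620--630, 1954.

\bibitem{Joe}
Joe, H. Generating random correlation matrices based on partial correlations, {\em Journal of Multivariate Analysis}, 97:2177--2189, 2006.

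\bibitem{Kurowicka}
Kurowicka, D. Joint density of correlations in the correlation matrix with chordal sparsity patterns, {\em Journal of Multivariate Analysis}, 129:160--170, 2014.

\bibitem{LKJ}
Lewandowski, D., Kurowicka, D., Joe, H. Generating random correlation matrices based on vines and extended onion method, {\em Journal of Multivariate Analysis}, 100:1989--2001, 2009.

\bibitem{LLXZ}
Li, Y., Liu, Z., Xie, J., Zhou, W. The logarithmic law of sample correlation matrices, arXiv:2603.19800, 2026.

\bibitem{MP}
Marchenko, V.A., Pastur, L.A. Distribution of eigenvalues for some sets of random matrices, {\em Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

\bibitem{Muirhead}
Muirhead, R.J. {\em Aspects of Multivariate Statistical Theory}, Wiley, 1982.

\bibitem{PHK}
Parolya, N., Heiny, J., Kurowicka, D. Logarithmic law of large random correlation matrices, arXiv:2103.13900, 2021.

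\bibitem{Prekopa}
Pr\'ekopa, A. On logarithmic concave measures and functions, {\em Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem{Rouault}
Rouault, A. Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles, {\em ALEA}, 3:181--230, 2007.

\bibitem{Zhao}
Zhao, H. Sharp Berry--Esseen bounds for the log determinant of a Gaussian sample correlation matrix, arXiv:2608.12242, 2026.

\end{thebibliography}

\end{document}
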